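# Online Frank–Wolfe Attains √T Regret in Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Projection-free* methods for online convex optimization access the feasible set only through a linear optimization oracle. Their prototype, online Frank–Wolfe, uses one oracle call and $O(d)$ time and memory per round in dimension $d$, but its regret over $T$ rounds is $O(T^{3/4})$. This rate was recently shown to be optimal among dimension-free bounds. Even with polynomial factors in $d$ allowed, $\sqrt T$ regret has so far required quadratic memory or additional structure. We show that it is attainable at the cost of online Frank–Wolfe itself. We propose *Tilted Frank–Wolfe* (TFW), which takes one step toward a perturbed leader, with a step size corrected by an importance weight and by the current gradient. For every compact convex set and all Lipschitz convex losses chosen by an adaptive adversary, TFW has expected regret $\widetilde O(d^{3/4}\sqrt T)$, or $O(d\sqrt T)$ without logarithms. We also prove that every learner with one call per round and linear memory has regret $\Omega(d^{1/4}\sqrt T)$ at every horizon $T\ge d$. Thus the minimax regret in linear memory is $d^{\Theta(1)}\sqrt T$.

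## 1 Introduction

In *online convex optimization* (OCO), projected gradient descent attains the optimal $O(\sqrt T)$ regret. On many feasible sets, such as flow polytopes and nuclear-norm balls, a projection is far more expensive than optimizing a linear function. *Projection-free* methods therefore rely on a *linear optimization oracle* (LOO). Hazan and Kale (2012) introduced online Frank–Wolfe (OFW), which makes one LOO call per round, stores a few vectors, and has regret $O(T^{3/4})$. They asked whether this rate can be improved at the same oracle cost.

Improvements are known under additional structure. Regret of order $\sqrt T$, up to logarithms and geometric factors, is attainable for linear losses fixed before the learner's draw (Kalai and Vempala, 2005), for polytopes (Garber and Hazan, 2016), and for strongly convex sets (Mhammedi, 2022). It is also attainable with a separation oracle in place of the LOO (Mhammedi, 2025). On general sets, Hazan and Minasyan (2020) obtained $O(\sqrt d\,T^{2/3})$ for smooth losses. Mhammedi (2022) obtained $\widetilde O(T^{2/3})$ for nonsmooth losses with $\widetilde O(d)$ calls per round.

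More recently, Aggarwal (2026), Sinha (2026), and Weibel et al. (2026) showed that $T^{3/4}$ is optimal among dimension-free guarantees. Any progress on general sets must therefore depend on the dimension. One standard route is to compute projections by a cutting-plane method with $\widetilde O(d)$ calls (Lee et al., 2015) and to hold each decision for $\widetilde O(d)$ rounds. This gives regret $\widetilde O(\sqrt{dT})$, but it stores and manipulates $d\times d$ matrices, which is the kind of expense that projection-free methods are meant to avoid. Table 1 compares these results.

| Method | Sets | Losses | Calls per round | Memory | Regret |
|---|---|---|---|---|---|
| Hazan and Kale (2012) | any | Lipschitz | 1 | $O(d)$ | $O(T^{3/4})$ |
| Hazan and Minasyan (2020) | any | smooth | 1 | $O(d)$ | $O(\sqrt d\,T^{2/3})$ |
| Garber and Hazan (2016) | polytopes | Lipschitz | 1 | vertex list | $O(\sqrt{dT})$† |
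| Mhammedi (2022) | strongly convex | Lipschitz | 2 | $O(d)$ | $\widetilde O(\sqrt T)$† |
| Cutting planes with blocking | any | Lipschitz | 1 | $\widetilde O(d^2)$ | $\widetilde O(\sqrt{dT})$ |
| TFW (**this work**) | any | Lipschitz | 1 | $O(d)$ | $\widetilde O(d^{3/4}\sqrt T)$ |
| Lower bound (**this work**) | worst case | Lipschitz | 1 | $O(d)$ | $\Omega(d^{1/4}\sqrt T)$ |

*Table 1: Resources and regret of projection-free methods. † Hides a factor that depends on the geometry of the set.*

**Original Contributions.** The results above leave the following question open:

> *Is $\mathrm{poly}(d)\sqrt T$ regret attainable, for general sets and losses, with one LOO call and linear time and memory per round?*

We show that it is, and that the polynomial factor is necessary.

- **Algorithm.** TFW is a Frank–Wolfe method whose step size depends on the oracle's answer. It needs no smoothness, curvature, or inner ball (Sections 3 and 4).
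- **Analysis.** We show that an adversary cannot profit from the sampling error of TFW, even when that error is large. The proof measures the error in an inverse-covariance norm that the algorithm never computes (Section 5).
- **Regret.** TFW has regret $\widetilde O(\sqrt{wdT})$, where $1\le w\le\sqrt d$ bounds the Gaussian width of the set. A second perturbation gives $O(d\sqrt T)$ (Section 6).
- **Lower bounds.** A learner that stores $S$ vectors has regret $\Omega(d^{1/4}\sqrt{T/S})$ for all $T\ge d$. A learner that takes Frank–Wolfe steps has regret $\Omega(\sqrt{dT})$ for all $T\ge d^2$, whatever its memory (Section 7).

## 2 Background and Notation

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ for the standard basis vectors. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. For $M\succeq0$, let $\|x\|_M^2=x^\top Mx$.

**Projection-free OCO.** The feasible set $K\subset\mathbb R^d$ is compact, convex, and contained in the ball of radius $1/2$ around the origin. The losses $f_t:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz. Other scales follow by rescaling. The oracle returns $\mathcal O(\theta)\in\arg\max_{x\in K}\langle\theta,x\rangle$.

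In round $t$, the learner makes at most one oracle call and plays $x_t\in K$. The adversary then chooses $f_t$, knowing the whole past *including* $x_t$. The regret is
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u).$$

**Perturbed Leaders.** Let $h(\theta)=\max_{x\in K}\langle\theta,x\rangle$. Let $\xi$ be an integrable random vector with a positive density $\varphi$, and define
$$m(\theta)=\mathbb E\,\mathcal O(\theta+\xi),\qquad C(\theta)=\operatorname{Cov}\big(\mathcal O(\theta+\xi)\big),\qquad W=\mathbb E\,h(\xi).$$
Since $h$ is differentiable almost everywhere, these quantities do not depend on how the oracle breaks ties. For standard Gaussian $\xi$, the number $W$ is the *Gaussian width* $w(K)\le\sqrt d/2$.

**Memory.** A learner has *memory $S$* if it keeps at most $Sd\log_2T$ bits between consecutive rounds, that is, $S$ vectors at logarithmic precision. Its random bits and its computation within a round are not charged. Because its precision is finite, such a learner need only play within distance $1/T$ of $K$, almost surely. *Linear memory* means $S=O(1)$.

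## 3 Challenges of Following the Perturbed Leader

Let $g_t$ be a subgradient of $f_t$ at $x_t$. For a learning rate $\eta>0$, put
$$\theta_t=-\eta\sum_{s<t}g_s,\qquad m_t=m(\theta_t),\qquad e_t=x_t-m_t.$$
Playing $m_t$ would give $\sqrt T$ regret, but the oracle provides only random points with this mean. The following standard decomposition isolates the price of the *tracking error* $e_t$ (Kalai and Vempala, 2005; Abernethy et al., 2014; Hazan and Minasyan, 2020).

**Fact 3.1 (Regret Decomposition).** *For all vectors $g_t$ with $\|g_t\|\le1$ and all $u\in K$,*
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac W\eta+\sum_{t=1}^T\|m_{t+1}-m_t\|+\sum_{t=1}^T\langle g_t,e_t\rangle .$$

The simplest way to reuse past answers is the moving average $x_{t+1}=x_t+a(\mathcal O(\theta_t+\xi_t)-x_t)$. It meets two obstacles, which we describe informally to motivate the design.

**Lag.** The average remembers about $1/a$ answers, while its target moves by about $\eta$ per round. The resulting bias is of order $\eta/a$.

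**Exploitable Noise.** The sampling error is of order $\sqrt a$. The adversary sees $x_t$ and can align $g_t$ with this error. Balancing $1/\eta+T\eta/a+T\sqrt a$ gives $T^{3/4}$.

Removing the lag is not enough. When $\eta\approx T^{-1/2}$, answers become outdated after about $\sqrt T$ rounds, and an average of that many samples has error $T^{-1/4}$. We therefore need to control $\sum_t\langle g_t,e_t\rangle$ without passing through $\sum_t\|e_t\|$.

## 4 Tilted Step Size and Algorithm

We address both obstacles by changing only the step size. Fix $a\in(0,1/50]$.

**Algorithm 1 (TFW).** *Input:* density $\varphi$, learning rate $\eta$, step scale $a$.

*Warm-up.* For $d$ rounds, call $\mathcal O(\xi)$ with a fresh $\xi\sim\varphi$ and play the running average of the answers. Let $x_1$ be the final average and set $\theta_1=0$. Number the remaining rounds $t=1,2,\dots$

*For each remaining round $t$:*

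1. Play $x_t$ and receive $g_t\in\partial f_t(x_t)$.
2. Draw a fresh $\xi_t\sim\varphi$ and call $v_t=\mathcal O(\theta_t+\xi_t)$.
3. Compute $r_t=\varphi(\xi_t+\eta g_t)/\varphi(\xi_t)$. Let $\bar r_t$ be $r_t$ clipped to $[1-a,1+a]$.
4. Set
$$\alpha_t=3a+(\bar r_t-1)-a\langle g_t,v_t-x_t\rangle.\tag{1}$$
5. Update $x_{t+1}=x_t+\alpha_t(v_t-x_t)$ and $\theta_{t+1}=\theta_t-\eta g_t$.

The call in step 2 is charged to round $t+1$. Since $\alpha_t\in[a,5a]$, every iterate is a convex combination of oracle answers and is feasible.

The first term in (1) forgets old answers and keeps the step positive.

The second term removes the lag. The ratio $r_t$ is the importance weight from the current query distribution to the next one, so the mean of $(r_t-1)(v_t-x_t)$ is exactly $m_{t+1}-m_t$. Recursive corrections of this type are used in variance reduction (Cutkosky and Orabona, 2019; Yuan et al., 2020), and truncating importance weights is classical (Ionides, 2008).

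The third term, which we call the *tilt*, gives more weight to answers with a smaller loss, as in multiplicative weights (Cesa-Bianchi et al., 2007). It deliberately biases $x_t$ away from $m_t$, and this bias protects the learner from the noise.

## 5 Tracking Error Analysis

We need one condition on the perturbation.

**Assumption 5.1 (Small Clipping Error).** For every $g$ with $\|g\|\le1$, the ratio $r=\varphi(\xi+\eta g)/\varphi(\xi)$ and its clipped version $\bar r$ satisfy $\mathbb E|r-\bar r|\le a^2$.

**Lemma 5.2 (Admissible Perturbations).** *Assumption 5.1 holds in each of the following cases:*

1. *$\varphi$ is standard Gaussian and $\eta=a/(3\sqrt{\log(1/a)})$;*
2. *$\varphi(\xi)\propto e^{-\|\xi\|}$ and $\eta=a/2$.*

In both cases, sampling $\xi$ and evaluating $r$ take $O(d)$ operations.

To cover rounding later, the results of this section allow the constant $3$ in (1) to be replaced by any $c_t\in[2.9,3.1]$ fixed before $\xi_t$ is drawn. The $g_t$ may be any vectors of norm at most one that are fixed before $\xi_t$ is drawn. Let $\mathbb E_t$ denote expectation over $\xi_t$ given the past, including $g_t$. Define
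$$C_t=C(\theta_t),\qquad Q_t=C_t+aI,\qquad V_t=\|e_t\|^2_{Q_t^{-1}}.$$

**Lemma 5.3 (One-step Dynamics).** *Under Assumption 5.1:*

1. $\|m_{t+1}-m_t\|\le a+a^2$;
2. $\mathbb E_te_{t+1}=(1-a\lambda_t)e_t-aC_tg_t+b_t$, *where* $\lambda_t\in[1.9,4.1]$ *and* $\|b_t\|\le a^2$;
3. $Q_{t+1}\succeq(1-a)Q_t$.

These properties yield the central inequality of the paper.

**Theorem 5.4 (The Tracking Error Cannot Be Exploited).** *Under Assumption 5.1, in every round,*
$$2a\langle g_t,e_t\rangle\le(1-a)\big(V_t-\mathbb E_tV_{t+1}\big)+35a^2d.$$
*Consequently,*
$$\mathbb E\sum_{t=1}^T\langle g_t,e_t\rangle\le\frac1{2a}+\frac{35}2\,adT.$$

The cost per round is now $ad$ in place of $\sqrt a$. The reason is that one matrix governs both the drift and the noise. The tilt moves the error by $-aC_tg_t$, so any gain $\langle g_t,e_t\rangle$ made by the adversary is paid for by a decrease of $V_t$. The noise has covariance of order $a^2C_t$, so it replenishes $V_t$ by only $O(a^2d)$, however ill-conditioned $C_t$ is. Finally, the forgetting term contracts the error faster than the norm itself changes.

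## 6 Regret and Memory Complexity

**Theorem 6.1 (Regret of TFW).** *Let $T\ge3$. TFW uses at most one oracle call, one subgradient, and $O(d)$ arithmetic operations per round. Against every adversary, the following hold.*

- *(**Gaussian perturbation**) Given $w\ge\max\{1,w(K)\}$, set $a=\min\{1/50,\sqrt{w/(dT)}\log^{1/4}T\}$ and choose $\varphi,\eta$ as in Lemma 5.2(1). Then*
$$\mathbb ER_T\le50\sqrt{wdT}\,\log^{1/4}T.$$
*The choice $w=\sqrt d$ is always valid and gives $\widetilde O(d^{3/4}\sqrt T)$.*
- *(**Exponential perturbation**) Set $a=\min\{1/50,1/(4\sqrt T)\}$ and choose $\varphi,\eta$ as in Lemma 5.2(2). Then*
$$\mathbb ER_T\le13\,d\sqrt T.$$

*For $T\ge d$, both versions can be implemented with memory $S=O(1)$, which adds at most $1$ to these bounds.*

**Strengths.** The second bound has the optimal dependence on $T$ and uses no information about $K$ beyond its scale. On sets with polynomially many extreme points, $w(K)=O(\sqrt{\log d})$, so the first bound becomes $\widetilde O(\sqrt{dT})$. The theorem also lowers the exponent $2/3$ of Hazan and Minasyan (2020) without their smoothness assumption.

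**Limitations.** The guarantees hold in expectation. They improve on $T^{3/4}$ only once $T$ exceeds roughly $(wd)^2$. Some polynomial threshold of this kind is unavoidable, by the next section.

## 7 Lower Bounds

The known $\Omega(T^{3/4})$ bounds let the dimension grow with the horizon. They leave open whether the dimension must affect the leading term when $d$ is fixed and $T\to\infty$. We show that it must when memory is limited.

**Theorem 7.1 (Memory–Regret Tradeoff).** *There is an absolute constant $c>0$ with the following property. Let $1\le S\le c\sqrt d$ and $T\ge d$. For every randomized learner with memory $S$ and one oracle call per round, there are a polytope $K$ and an adversary such that*
$$\mathbb ER_T\ge c\,d^{1/4}\sqrt{T/S}.$$

The hard polytope lies in a hidden random subspace. Its vertices are arranged so that a few of them cannot be combined into a move along a single coordinate. The adversary repeatedly pushes along a random coordinate. To react in time, the learner must already remember how to move in that direction within the subspace.

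This is an effect of memory alone. A learner with unrestricted memory can find the affine hull of these polytopes with $O(d)$ calls. The affine hull determines the polytope within the hard family, so that learner has regret $O(d+\sqrt T)$ on it.

The use of a hidden random matrix follows Marsden et al. (2022), who proved memory lower bounds for offline optimization. The adversary builds on the orthogonal strategy of Abernethy et al. (2008).

A stronger bound holds for algorithms with the form of OFW and TFW. We say that a learner is of *Frank–Wolfe type* if its first play is feasible and each later play lies on the segment between the previous play and an oracle answer.

**Theorem 7.2 (Frank–Wolfe Steps).** *There is an absolute constant $c>0$ such that the following holds for $d\ge4$ and $T\ge d^2$. There is a polytope on which every learner of Frank–Wolfe type has $\mathbb ER_T\ge c\sqrt{dT}$ for some fixed sequence of losses. This holds even if the learner knows the polytope and has unlimited memory.*

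The proof combines the sparsity obstruction on the simplex (Jaggi, 2013) with the repeated random signs used for delayed prediction (Weinberger and Ordentlich, 2002).

## 8 Conclusion

One Frank–Wolfe step per round suffices for $\sqrt T$ regret on arbitrary compact convex sets, in linear time and memory. For a sufficiently large constant $S$, all large $d$, and all $T\ge d$, the minimax regret with memory $S$ lies between $\Omega(d^{1/4}\sqrt T)$ and $O(\min\{d,\,d^{3/4}\log^{1/4}T\}\sqrt T)$. We have not determined the exact exponent of $d$. It is also open whether Theorem 7.1 extends to adversaries that do not see the learner's random plays.

## A Proofs of Section 3

**Proof of Fact 3.1.** Let $\Phi(\theta)=\mathbb E\,h(\theta+\xi)$. Since $\mathcal O(\theta+\xi)$ is a subgradient of $h$ at $\theta+\xi$, the vector $m(\theta)$ is a subgradient of $\Phi$ at $\theta$. Hence
$$\eta\langle g_t,m_{t+1}\rangle\le\Phi(\theta_t)-\Phi(\theta_{t+1}).$$
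Throughout the paper the perturbation is centered, as are both densities of Lemma 5.2. Thus
$$\Phi(\theta_{T+1})\ge\mathbb E\langle\theta_{T+1}+\xi,u\rangle=-\eta\sum_t\langle g_t,u\rangle.$$
Summing over $t$ and using $\Phi(0)=W$ gives $\sum_t\langle g_t,m_{t+1}-u\rangle\le W/\eta$. The claim follows by writing $x_t=m_{t+1}+(m_t-m_{t+1})+e_t$. ∎

## B Proofs of Section 5

**Proof of Lemma 5.2.** In the second case, the triangle inequality gives $r\in[e^{-a/2},e^{a/2}]\subset[1-a,1+a]$, so no clipping occurs.

In the first case, $\log r=-sZ-s^2/2$, where $Z\sim N(0,1)$ and $s=\eta\|g\|\le a/3$. Therefore
$$\mathbb E(r-1)^2=e^{s^2}-1\le a^2.$$
If $|r-1|>a$, then $|\log r|>\log(1+a)\ge0.99a$. This forces $|Z|>0.9a/\eta=2.7\sqrt{\log(1/a)}$, an event of probability at most $2a^{3.6}\le a^2$. Since $|r-\bar r|\le|r-1|\,\mathbf 1\{|r-1|>a\}$, the Cauchy–Schwarz inequality gives $\mathbb E|r-\bar r|\le a^2$. ∎

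**Proof of Lemma 5.3.** Let $z=v_t-x_t$, so that $\|z\|\le1$. We have
$$\mathbb E_tz=-e_t,\qquad\mathbb E_tzz^\top=C_t+e_te_t^\top.\tag{2}$$
For every bounded measurable $F$, the substitution $\xi'=\xi+\eta g_t$ gives
$$\mathbb E_t[r_tF(\theta_t+\xi_t)]=\mathbb E_t[F(\theta_{t+1}+\xi_t)].\tag{3}$$

*Claim 1.* By (3), $\mathbb E_t[(r_t-1)z]=m_{t+1}-m_t$. Its norm is at most $\mathbb E_t|r_t-1|\le a+a^2$.

*Claim 2.* Set $b_t=\mathbb E_t[(\bar r_t-r_t)z]$, so that $\|b_t\|\le a^2$. Equations (1) and (2) give
$$\mathbb E_t[\alpha_tz]=-c_tae_t+(m_{t+1}-m_t)+b_t-aC_tg_t-a\langle g_t,e_t\rangle e_t.$$
Since $e_{t+1}=e_t+\alpha_tz-(m_{t+1}-m_t)$, the claim holds with $\lambda_t=c_t+\langle g_t,e_t\rangle$. This number lies in $[1.9,4.1]$ because $\|e_t\|\le1$.

*Claim 3.* Let $M=(v_t-m_{t+1})(v_t-m_{t+1})^\top$. Then $0\preceq M\preceq I$ and $\mathbb E_tM\succeq C_t$. By (3),
$$C_{t+1}=\mathbb E_t[r_tM]\succeq\mathbb E_t[\bar r_tM]-a^2I\succeq(1-a)C_t-a^2I.$$
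Adding $aI$ to both sides proves the claim. ∎

**Proof of Theorem 5.4.** We drop the index $t$ from $e_t,g_t,Q_t,V_t$, and again write $z=v_t-x_t$.

**Part (i): The Mean.** Since $C_t=Q-aI$, Lemma 5.3(2) reads $\mathbb E_te_{t+1}=e+\delta$, where
$$\delta=-a\lambda_te-aQg+\beta,\qquad\beta=b_t+a^2g.$$
From $Q\succeq aI$ we get $\|\beta\|_{Q^{-1}}\le2a^{3/2}$. Thus
$$\begin{aligned}2\langle e,Q^{-1}\delta\rangle&\le-3.8aV-2a\langle g,e\rangle+4a^{3/2}\sqrt V\\&\le-2.8aV-2a\langle g,e\rangle+4a^2.\end{aligned}$$
From $g^\top Qg\le1+a$ we also get
$$\|\delta\|_{Q^{-1}}^2\le3\big(4.1^2a^2V+a^2(1+a)+4a^3\big)\le51a^2V+4a^2.$$

**Part (ii): The Variance.** Given the past, the only random term in $e_{t+1}$ is $\alpha_tz$, and $0\le\alpha_t\le5.1a$. By (2),
$$\mathbb E_t\|e_{t+1}-\mathbb E_te_{t+1}\|_{Q^{-1}}^2\le27a^2\,\mathbb E_t\|z\|_{Q^{-1}}^2=27a^2\big(\operatorname{tr}(Q^{-1}C_t)+V\big)\le27a^2(d+V).$$

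**Part (iii): Telescoping.** Lemma 5.3(3) gives $(1-a)Q_{t+1}^{-1}\preceq Q^{-1}$. Combining this with the first two parts,
$$(1-a)\,\mathbb E_tV_{t+1}\le(1-2.8a+78a^2)V-2a\langle g,e\rangle+35a^2d.$$
For $a\le1/50$, the coefficient of $V$ is at most $1-a$. This proves the first statement.

The point $x_1$ averages $d$ independent vectors with mean $m_1$ and covariance $C_1$. Hence $\mathbb EV_1=\operatorname{tr}(Q_1^{-1}C_1)/d\le1$. Taking expectations and summing over $t$ proves the second statement. ∎

## C Proofs of Section 6

**Proof of Theorem 6.1.**

**Part (i): A General Bound.** Each warm-up round adds at most $1$ to the regret. Fact 3.1 holds pathwise for all $u$ at once. Together with convexity, Lemma 5.3(1), and Theorem 5.4, it gives
$$\mathbb ER_T\le d+\frac W\eta+\frac1{2a}+19adT.\tag{4}$$

**Part (ii): Rate Computation.** For the Gaussian perturbation, let $\rho=\sqrt{wdT}\log^{1/4}T$. If $T\le d$ or $a=1/50$, then $R_T\le T\le50\rho$. Otherwise $a\ge1/T$, so
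$$W/\eta\le3w\sqrt{\log T}/a=3\rho.$$
The other three terms of (4) are at most $\rho$, $\rho/2$, and $19\rho$.

For the exponential perturbation, $\|\xi\|$ has the $\mathrm{Gamma}(d,1)$ law, so $W\le\mathbb E\|\xi\|/2=d/2$. If $a=1/50$, then $R_T\le T\le12.5\sqrt T$. Otherwise the right side of (4) is at most
$$d+4d\sqrt T+2\sqrt T+4.75\,d\sqrt T\le13\,d\sqrt T.$$

**Part (iii): Finite Precision.** Round coordinates toward zero to multiples of $1/(10\sqrt d\,T^2)$. This moves a vector by at most $1/(10T^2)$ and does not increase its norm. Run TFW with rounded gradients $\tilde g_t$, and round the stored iterate $\tilde x_t$ after every update. Between rounds, store $\tilde x_t$, $\tilde g_t$, and $\sum_{s<t}\tilde g_s$. These take $O(d\log(dT))$ bits, which is memory $O(1)$ for $T\ge d$.

Let $x_t\in K$ be the sequence obtained from the same answers and step sizes without rounding. Each update is nonexpansive, so $\|\tilde x_t-x_t\|\le1/(10T)$. The step size used is (1) for the pair $(x_t,\tilde g_t)$, with $3$ replaced by
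$$c_t=3+\langle\tilde g_t,\tilde x_t-x_t\rangle\in[2.9,3.1].$$
Section 5 therefore applies to $(x_t,\tilde g_t)$. Finally,
$$f_t(\tilde x_t)-f_t(u)\le\langle g_t,\tilde x_t-u\rangle\le\langle\tilde g_t,x_t-u\rangle+\frac1{5T},$$
so the bounds increase by at most $1$. ∎

## D Proofs of Section 7

The notation in this appendix is local. We use the following result.

**Theorem D.1** (Davidson and Szarek, 2001, Theorem II.13). *Let $G$ be an $M\times L$ matrix with independent $N(0,1/M)$ entries, where $L\le M$. For $t>0$, with probability at least $1-2e^{-Mt^2/2}$, all singular values of $G$ are within $\sqrt{L/M}+t$ of $1$.*

### D.1 Proof of Theorem 7.1

Set
$$n=\lfloor\sqrt d\rfloor,\quad d_1=\lfloor d/3\rfloor,\quad d_2=d-n-d_1,$$
$$L=\lfloor n/10^4\rfloor,\quad s=\lceil10^4S\rceil,\quad k=\lfloor L/s\rfloor.$$
Since $1\le S\le c\sqrt d$, a small enough $c$ ensures that $d$, $T$, and $k$ exceed any required absolute constant. In particular, $d_2\ge d/2$ and $k=\Omega(\sqrt d/S)$.

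We construct a set of radius at most $7$ and $2$-Lipschitz losses, allow plays within distance $14/T$ of the set, and prove a bound of $\Omega(\sqrt{kT})$. Rescaling then gives the theorem.

**Part (i): The Polytope.** Let $\mathcal N=\{\pm1\}^n\times[2L]$, so that $|\mathcal N|\le e^n$. We claim that there are vectors $\phi_\nu\in\mathbb R^{d_1}$, $\nu\in\mathcal N$, with these properties:

- (P1) $\|\phi_\nu\|\le3/2$ for all $\nu$;
- (P2) $\sum_{j}\phi_{(\sigma,j)}=0$ for all $\sigma\in\{\pm1\}^n$;
- (P3) $\|\sum_\nu\lambda_\nu\phi_\nu\|\ge\|\lambda\|/3$ whenever $\lambda$ has at most $L$ nonzero entries.

To see this, let $P$ be the orthogonal projection of $\mathbb R^{\mathcal N}$ that subtracts the mean within each group $\{\sigma\}\times[2L]$. For $L$-sparse $\lambda$, Cauchy–Schwarz gives $\|\lambda-P\lambda\|^2\le\|\lambda\|^2/2$. Hence $\|P\lambda\|\ge\|\lambda\|/\sqrt2$.

These vectors $P\lambda$ lie in at most $e^{nL}\le e^{d/10^4}$ subspaces of dimension $L$. Apply Theorem D.1 with $t=1/4$ to each subspace and take a union bound. This shows that some matrix $G\in\mathbb R^{d_1\times|\mathcal N|}$ multiplies the norm of every such vector by a factor in $[1/2,3/2]$. The columns of $GP$ then satisfy (P1)–(P3).

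For $\nu=(\sigma,j)$, let $b_\nu=(\sigma/\sqrt n,\phi_\nu)$. Let $A\in\mathbb R^{d_2\times(n+d_1)}$ have independent $N(0,1/d_2)$ entries, conditioned on $\|A\|\le3$. By Theorem D.1, the conditioning event has probability at least $1/2$. Define
$$K_A=\operatorname{conv}\{(b_\nu,Ab_\nu):\nu\in\mathcal N\}.$$
The oracle returns the first maximizer among these points, in a fixed order of $\mathcal N$.

Write a play as $x=(y,z,q)\in\mathbb R^n\times\mathbb R^{d_1}\times\mathbb R^{d_2}$. Every admissible play satisfies
$$\|q-A(y,z)\|\le\sqrt{10}\cdot14/T\le45/T.\tag{5}$$
The losses will be $f_t(x)=\|z\|-\langle\gamma_t,y\rangle$ with $\|\gamma_t\|\le1$. Let $\Gamma$ be the running sum of the $\gamma_t$. By (P2), for each $\sigma$ the set $K_A$ contains a point with $y=\sigma/\sqrt n$ and $z=0$. So, at the end of the game,
$$\min_{u\in K_A}\sum_tf_t(u)\le-\|\Gamma\|_1/\sqrt n.\tag{6}$$

**Part (ii): The Adversary.** Let $B=\sqrt{kT/n}$. Since $T\ge d$, we have $B\ge4k$. Define the Huber function
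$$\psi(u)=\begin{cases}u^2/(2B),&|u|\le B,\\|u|-B/2,&|u|>B,\end{cases}$$
and the potential $\Psi(\Gamma)=\sum_i\psi(\Gamma_i)\le\|\Gamma\|_1$. Divide time into $J=\lfloor T/k\rfloor$ blocks of length $k$, and set $\gamma_t=0$ in any leftover rounds.

At the start of a block, round the coordinates of $\nabla\Psi(\Gamma)$ to the nearest multiples of $T^{-2}$, and call the result $p$. Then $p$ takes at most $T^{3n}$ values, and $\|p-\nabla\Psi(\Gamma)\|\le1/T$. Let $\hat p=p/\|p\|$, with $\hat p=0$ if $p=0$. Define
$$\Pi=I-\hat p\hat p^\top,\qquad\mathcal I(p)=\{i\in[n]:|p_i|\le1/2,\ |\hat p_i|\le2/\sqrt n\}.$$

If $|\mathcal I(p)|<n/4$, the adversary *stops* and sets $\gamma_t=0$ from then on. At most $n/4$ coordinates have $|\hat p_i|>2/\sqrt n$, so at least $n/2$ coordinates then have $|p_i|>1/2$. Each of these has $|\Gamma_i|\ge B/4$. Stopping therefore implies $\|\Gamma\|_1\ge nB/8$.

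Otherwise the block is *active*, and the adversary draws a *challenge* $i$ uniformly from $\mathcal I(p)$. In each round of the block, given the play $(y,z,q)$, it sets $\tilde y=\Pi y$ and
$$\gamma_t=\begin{cases}\Pi\mathbf e_i,&\text{if }\tilde y_i\le\max\{\|z\|,T^{-1/2}\},\\[2pt]\Pi\mathbf e_i-\tilde y_i\,\tilde y/\|\tilde y\|^2,&\text{otherwise.}\end{cases}$$
In both cases $\|\gamma_t\|\le1$ and $\gamma_t\perp p$. The learner's loss is $\|z\|-\tilde y_i\ge-T^{-1/2}$ in the first case and $\|z\|\ge0$ in the second. By (6),
$$R_T\ge\|\Gamma\|_1/\sqrt n-\sqrt T.\tag{7}$$

Call a round of an active block a *hit* if
$$\tilde y_i>\max\{\|z\|,\ T^{-1/2},\ \|\tilde y\|/2\}.$$
In every other round of the block, $(\gamma_t)_i\ge1-4/n-1/4\ge1/2$.

Let $\Delta$ be the sum of the $\gamma_t$ over the block. Since $\Delta\perp p$ and $\|\Delta\|\le k$, convexity gives $\Psi(\Gamma+\Delta)\ge\Psi(\Gamma)-k/T$. If the block has no hit, then $\Delta_i\in[k/2,k]$. Also $|\Gamma_i|\le3B/4$, because $i\in\mathcal I(p)$. So $\psi$ is quadratic between $\Gamma_i$ and $\Gamma_i+\Delta_i$, and
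$$\Psi(\Gamma+\Delta)\ge\Psi(\Gamma)-\frac kT+\frac{k^2}{8B}.\tag{8}$$

**Part (iii): Hits Are Unlikely.** We claim that each block contains a hit with probability at most $1/4$. Suppose that this fails for some block.

*Replaying the block.* Let $\Sigma$ consist of $p$ and the learner's memory at the start of the block. It takes at most $2T^{Sd+3n}\le T^{5Sd}$ values. If the block is active, run $s$ copies of it from the state $\Sigma$. Their challenges $i_1,\dots,i_s$ are the first $s$ elements of $\mathcal I(p)$ in an independent uniform ordering of $[n]$, so they are distinct.

Each copy has the same joint law with $A$ as the real block. In particular, its plays satisfy (5) almost surely. The expected number of copies with a hit exceeds $s/4$. Hence, with probability greater than $1/8$, at least $s/8$ copies have a hit.

*Guessing the transcript.* Fix the ordering and all of the learner's random bits, which are independent of $A$. We may assume that the learner calls the oracle in every round. A *guess* consists of a value of $\Sigma$ for which the block is active, together with the indices $\nu$ of the $sk\le L$ oracle answers in all the copies. There are at most $T^{5Sd}e^{nL}\le T^{6Sd}$ guesses.

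For a fixed guess, simulate the copies by giving the learner the guessed points $(b_\nu,Ab_\nu)$, whatever it queries. The simulated plays depend on $A$ only through its restriction to the fixed subspace
$$U=\operatorname{span}\big(\{(p,0)\}\cup\{b_\nu:\nu\text{ is guessed}\}\big).$$
Let $\mathcal E$ be the event that at least $s/8$ simulated copies have a hit and all simulated plays satisfy (5). We will show that, for an *unconditioned* Gaussian $A$,
$$\Pr(\mathcal E)\le T^{-sd/1280}.\tag{9}$$
The correct guess reproduces the real copies, and conditioning on $\|A\|\le3$ at most doubles probabilities. A union bound and $s\ge10^4S$ then give
$$\tfrac18<2\,T^{6Sd-sd/1280}\le2\,T^{-d},$$
which is a contradiction. It remains to prove (9).

*Challenges are nearly orthogonal to $U$.* Let $i\in\mathcal I(p)$. For every $\sigma$,
$$|\langle\Pi\mathbf e_i,\sigma/\sqrt n\rangle|\le1/\sqrt n+|\hat p_i|\le3/\sqrt n.$$
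By (P3), the matrix whose columns are the $\phi_\nu$ for the distinct guessed indices has smallest singular value at least $1/3$. Hence there is a vector $\zeta$ with $\|\zeta\|\le9\sqrt{L/n}\le0.09$ such that
$$\langle\zeta,\phi_\nu\rangle=-\langle\Pi\mathbf e_i,\sigma/\sqrt n\rangle\quad\text{for every guessed }\nu=(\sigma,j).$$
The vector $(\Pi\mathbf e_i,\zeta)$ is orthogonal to $U$. Writing $P_U$ for the orthogonal projection onto $U$, we obtain
$$\|P_U(\mathbf e_i,0)\|\le0.09+2/\sqrt n\le0.1.\tag{10}$$

*Hits span many new directions.* Condition on the restriction of $A$ to $U$, which fixes all simulated plays. Suppose that $H\ge s/8$ copies have a hit. In each such copy $j$, take the first hit and divide the play by $\tilde y_{i_j}>T^{-1/2}$. This gives $(y^j,z^j,q^j)$ with
$$(\Pi y^j)_{i_j}=1,\qquad\|\Pi y^j\|\le2,\qquad\|z^j\|\le1.$$
Let $X$ be the matrix with the $H$ columns
$$X_j=P_{U^\perp}(y^j,z^j)=P_{U^\perp}(\Pi y^j,z^j),$$
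where the equality holds because $(p,0)\in U$. Then $\|X\|_F^2\le5H$. By (10),
$$\langle(\mathbf e_{i_j},0),X_j\rangle\ge1-0.1\sqrt5\ge3/4.$$
The vectors $(\mathbf e_{i_j},0)$ are orthonormal, so the singular values of $X$ sum to at least $3H/4$. Let $\ell$ be the number of singular values that are at least $1/4$. By Cauchy–Schwarz, $3H/4\le H/4+\sqrt{5H\ell}$. Therefore $\ell\ge H/20\ge s/160$.

*New directions cannot be predicted.* On $\mathcal E$, inequality (5) gives
$$\|AX-Y\|_F^2\le45^2H/T,$$
where $Y$ has the fixed columns $q^j-AP_U(y^j,z^j)$. The restriction of $A$ to $U^\perp$ is Gaussian and independent of the conditioning.

Multiply $AX$ on the right by the top $\ell$ right singular vectors of $X$. The result consists of $D=\ell d_2$ independent Gaussian variables, each with variance at least $\tau^2=1/(16d_2)$. On $\mathcal E$, they lie in a fixed ball of squared radius $\varrho^2=45^2\cdot20\,\ell/T$.

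Their joint density is at most $(2\pi\tau^2)^{-D/2}$, and the ball has volume at most $(2\pi e\varrho^2/D)^{D/2}$. For large $T$, the conditional probability of $\mathcal E$ is thus at most
$$\Big(\frac{e\varrho^2}{D\tau^2}\Big)^{D/2}=\Big(\frac{320\cdot45^2\,e}{T}\Big)^{D/2}\le T^{-D/4}\le T^{-sd/1280}.$$
This proves (9), and with it the claim.

**Part (iv): Rate Computation.** By Part (iii) and Markov's inequality, with probability at least $1/2$, at most $J/2$ blocks contain a hit. On this event, either the adversary stops, in which case $\|\Gamma\|_1\ge nB/8$, or (8) applies to at least $J/2$ blocks, in which case
$$\|\Gamma\|_1\ge\Psi(\Gamma)\ge\frac J2\cdot\frac{k^2}{8B}-1\ge\frac{nB}{32}-1.$$
Since $\sqrt nB=\sqrt{kT}$ and $k$ is large, (7) gives
$$\mathbb ER_T\ge\frac{\sqrt{kT}}{64}-2\sqrt T\ge\frac{\sqrt{kT}}{128}.$$
This holds on average over $A$, so it holds for some fixed $A$. ∎

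### D.2 Proof of Theorem 7.2

Let $n=\lfloor d/2\rfloor$ and $k=\lfloor n/2\rfloor$. Let $K$ be the product of the cube $[-n^{-1/2},n^{-1/2}]^n$ and the probability simplex in $\mathbb R^n$, with an oracle that returns vertices. Write $x=(y,z)$, and let $\bar z$ be the center of the simplex. The set and the losses below meet our normalization after rescaling by absolute constants.

After $k$ initial rounds, form $nJ$ blocks of length $k$, where
$$J=\Big\lfloor\frac{T-k}{nk}\Big\rfloor\ge\frac T{2nk}.$$
Assign $J$ blocks to each coordinate $i\in[n]$, and give each block an independent uniform sign $\sigma$. In a block with coordinate $i$ and sign $\sigma$, the loss is
$$f_t(y,z)=\sigma y_i+6\|z-\bar z\|.$$
In all other rounds, the loss is $6\|z-\bar z\|$.

**Part (i): The Learner's Loss.** Let $\epsilon_t=\|z_t-\bar z\|$, and consider a round $t$ in a block. A learner of Frank–Wolfe type satisfies $x_t=(1-\lambda)x_{t-k}+\lambda\bar v$, where $\lambda\in[0,1]$ and $\bar v$ is a convex combination of at most $k$ vertices.

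At least $n/2$ simplex coordinates of $\bar v$ vanish. On those coordinates,
$$\lambda\bar z=(1-\lambda)(z_{t-k}-\bar z)-(z_t-\bar z).$$
Taking norms gives $\lambda/\sqrt{2n}\le\epsilon_t+\epsilon_{t-k}$. Therefore
$$|y_{t,i}-y_{t-k,i}|\le2\lambda/\sqrt n\le2\sqrt2\,(\epsilon_t+\epsilon_{t-k}).$$
The point $x_{t-k}$ is played before the block begins, so $\mathbb E[\sigma y_{t-k,i}]=0$. Summing over all rounds, the learner's expected total loss is at least $(6-4\sqrt2)\sum_t\mathbb E\epsilon_t\ge0$.

**Part (ii): The Comparator's Loss.** Take $z=\bar z$, and choose each $y_i=\pm n^{-1/2}$ opposite to the sum of the $J$ signs assigned to coordinate $i$. By Khintchine's inequality, a sum of $J$ independent uniform signs has expected absolute value at least $\sqrt{J/2}$. The comparator's expected loss is thus at most
$$-k\sqrt{nJ/2}\le-\sqrt{kT}/2.$$
Hence $\mathbb ER_T\ge\sqrt{kT}/2=\Omega(\sqrt{dT})$ on average over the signs, and so also for some fixed choice of them. ∎
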